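\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{No Overfitting in Deep Networks:\\ Bounds Uniform in Width and Training Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Making a deep network wider, or training it longer, often does not increase its test error. The usual explanation is that gradient descent finds a solution of small norm. Existing theorems identify the limit as a stationary point of the minimum norm problem. Beyond two layers, however, they do not bound its norm independently of the width and the sample size, and stationary points can have large test error. Here we prove such a bound. For ReLU networks trained from Gaussian weights by gradient flow on the exponential loss, on any two separated classes, the normalized margin stays above a constant that is independent of the width, of the number $n$ of examples and of time. The test error is $O(1/n)$ from the moment the data are fitted up to and including $t=\infty$. For three layers this holds with the standard initialization. For arbitrary depth it holds when the inner layers have sufficiently different scales, as they do under strong layer-wise learning rate decay. For equal scales and arbitrary depth we prove a version for leaky ReLUs of slope close to one, with sample complexity polynomial in the dimension. The proofs rest on a differential inequality in which a random initial matrix enters through the effective rank of the gradient, in place of its own Frobenius norm.
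\end{abstract}

\section{Introduction}

Overparametrized networks can fit arbitrary labels \cite{Zhang}. Yet on clean data their test error does not deteriorate as neurons are added \cite{NTS}. Poggio et al.\ \cite{Poggio} singled out this tolerance, to more neurons and to more iterations, as the main puzzle of generalization in deep learning. They proposed that gradient descent on an exponential loss drives the normalized weights of each layer to a minimum norm solution, so that complexity is controlled by a norm and the number of parameters is irrelevant.

Much has since been learned about the equations that the limit satisfies. The explanation also needs the norm of the limit to be \emph{small}, uniformly in the width. This is known for two layers \cite{Telgarsky}. This paper proves it for deep networks, under the conditions of Theorems \ref{thm:main} and \ref{thm:leaky}. To our knowledge these are the first bounds on the test error of randomly initialized nonlinear networks with three or more layers that hold uniformly in the width and for all time, including the limit in which the network has forgotten its initial weights.

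\section{The overfitting puzzle}

We take the following as the precise form of the puzzle. Fix a noiseless distribution whose two classes are separated. We ask for a bound on the test error that tends to zero with $n$ and does not depend on the width $m$ or on the training time $t$. In particular, $m$ may be arbitrarily large compared with $n$, and $t$ may be infinite.

Such a bound cannot follow from the asymptotic equations alone.

\begin{proposition}\label{prop:bad}
There are a noiseless distribution on $\R^3$ with separated classes and a constant $c>0$ with the following property. For every depth $K\ge3$, every $m\ge n\ge2$ and almost every sample, there is a nonempty open set of initial weights from which gradient flow on a ReLU network drives the loss to zero and converges in direction to a stationary point of the minimum norm problem, while the test error is at least $c$ at all times and in the limit.
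\end{proposition}

The simple construction is in Appendix \ref{app:bad}. It shows that a solution of the puzzle has to use the initial conditions and carry information about them all the way to $t=\infty$.

\section{Deep networks: definitions}

Inputs lie in the unit ball $\B$ of $\R^d$, and $\bar x=(x,1)$. A network with $K\ge3$ layers and hidden widths $m=m_1\le\dots\le m_{K-1}$ computes
\[
h^0=\bar x,\qquad z^k=W_kh^{k-1},\qquad h^k=\sigma(z^k),\qquad f(W;x)=W_Kh^{K-1}\in\R .
\]
The activation is $\sigma(z)=(1-\kappa)z+\kappa|z|$ with $0<\kappa\le\frac12$. The ReLU is the case $\kappa=\frac12$. We call layers $2,\dots,K-1$ the \emph{inner} layers. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, and $\|\cdot\|_\op$ the operator norm. The test error is $\err(W)=\Pr[yf(W;x)\le0]$.

The entries of $W_k(0)$ are independent $N(0,s_k^2/m_k)$, with the convention $m_K=m_{K-1}$. We call $s_k$ the \emph{scale} of layer $k$, and we put
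\[
A=\prod_{k=1}^K s_k,\qquad F=\sup_{x\in\B}|f(W(0);x)|.
\]
For large $m$, with high probability,
\begin{equation}\label{eq:op}
\|W_k(0)\|_\op\le S_k:=3s_k\qquad\text{for all }k.
\end{equation}
\emph{Throughout the paper we assume that $s_K\le s_k$ for all $k$, and that $n\ge2$.}

The common parametrizations are all of this form. With equal widths, the standard initialization \cite{He} has $s_1^2=2m/(d+1)$ and $s_k^2=2$ for $k\ge2$, so $A$ is of order $\sqrt m$. Up to a change of time, the tangent kernel parametrization \cite{Jacot} has equal scales and $A=\sqrt m$. The maximal update parametrization \cite{YangHu} has equal scales, and $A$ is its output multiplier.

Learning rates $\eta_k$ that differ between layers are also included. Replace $W_k$ by $cW_k/\sqrt{\eta_k}$, where $c^K=\prod_k\sqrt{\eta_k}$. This leaves $f$ and $A$ unchanged, makes the learning rates equal, and replaces $s_k$ by $cs_k/\sqrt{\eta_k}$.

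\section{Homogeneous networks and dynamical systems}

Given examples $(x_i,y_i)$ with $y_i=\pm1$, the loss and the smoothed margin are
\[
L=\sum_{i=1}^n e^{-y_if(W;x_i)},\qquad u=-\log L\le\min_i y_if(W;x_i).
\]
Backpropagation sets $b^K=1$ and $b^k=D^kW_{k+1}^Tb^{k+1}$, where $D^k=\mathrm{diag}\,\sigma'(z^k)$. It returns a gradient with blocks $b^k(h^{k-1})^T$. Let $\partial f(W;x)$ be the convex hull of the gradients obtained by giving each $\sigma'(0)$ either one-sided value. \emph{Gradient flow} is any absolutely continuous solution of
\begin{equation}\label{eq:flow}
\dot W_k=L\,G_k,\qquad G_k=\sum_i q_iy_i\,b_i^k(h_i^{k-1})^T,\qquad q_i=e^{-y_if(W;x_i)}/L,
\end{equation}
where the gradient for example $i$ is taken in $\partial f(W;x_i)$. This includes the flow of the Clarke subdifferential \cite{BP}, which is the one meant in Proposition \ref{prop:bad}. Our other results hold for every solution. A statement at $t=\infty$ refers to every limit point $\bar W$ of $W(t)/\|W(t)\|$.

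An absolutely continuous function has zero derivative almost everywhere on its zero set. Hence the chain rule holds almost everywhere along any absolutely continuous curve, for all elements of $\partial f$. In particular $\dot L=-\|\dot W\|^2$. Solutions exist locally because the right side of \eqref{eq:flow} is upper semicontinuous with convex compact values \cite{AC}. They exist globally because $\|W(t)-W(0)\|^2\le tL(0)$. Let $\ell_k(t)$ and $\ell(t)$ be the lengths of the paths of $W_k$ and of $W$ up to time $t$. The chain rule and homogeneity give
\begin{equation}\label{eq:basic}
\dot u=\sum_k\|G_k\|\dot\ell_k=\|G\|\dot\ell,\qquad
\frac{d}{dt}e^u=\|G\|^2,\qquad
\ip{G_k}{W_k}=\sum_iq_iy_if(W;x_i)\ge u .
\end{equation}

For linear classifiers, the flow converges in direction to the maximum margin solution \cite{Soudry}. For nonlinear networks the closest earlier results are the following.
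\begin{itemize}
\item Lyu and Li \cite{LL} proved that $u/\|W\|^K$ is nondecreasing once it is positive, and that limit directions are stationary (KKT) points of the minimum norm problem. Ji and Telgarsky \cite{JT} proved that the direction converges. The limit need not be even a local minimum \cite{VSS}.
\item For two layers, Chizat and Bach \cite{CB} obtained the global maximum margin at infinite width, assuming that the flow converges. Telgarsky \cite{Telgarsky} proved an unconditional result: the normalized margin reaches a constant, independent of the width, while the weights are close to their initial values. Monotonicity then preserves it forever. We follow his division of training into two phases.
\item For deep networks, bounds that tolerate large width are known in the kernel regime \cite{CaoGu,Chen,Zhou}. They hold while the weights stay near their initial values. Under the exponential loss, a network of any finite width eventually leaves this regime.
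\item Cai et al.\ \cite{Cai} extended monotonicity to nearly homogeneous models, once the margin dominates the terms of lower degree. One can view $f$ as such a model in the variable $W-W(0)$, but the kernel regime does not supply a margin that large.
\end{itemize}
The obstacle that depth creates is easy to see. An inner matrix of size $m\times m$ has operator norm of order $s_k$ and Frobenius norm of order $s_k\sqrt m$. At the end of the kernel regime, the margin divided by the product of the Frobenius norms is therefore at most of order $m^{-(K-2)/2}$. Preserving this value gives nothing when $m\gg n$.

\section{Nonlinear dynamics of deep networks}

We measure each layer by its initial \emph{operator} norm plus the distance it has traveled in \emph{Frobenius} norm. Assume \eqref{eq:op} and define
\[
R_k=S_k+\ell_k,\qquad \rho_k=R_k/S_k\ge1,\qquad P=\prod_kR_k,\qquad \mu=u/P .
\]
Related normalizations appear in \cite{BFT}. Since $\|W_k\|_\op\le R_k$, we have $\|b^k\|\le\prod_{j>k}R_j$. The map $x\mapsto h^{k-1}$ has Lipschitz constant at most $\prod_{j<k}R_j$, and its norm on $\B$ is at most $\sqrt2$ times that. Therefore
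\begin{equation}\label{eq:lip}
R_k\|G_k\|\le\sqrt2\,P,\qquad y_if(W;x)\ge P\,(\mu-\|x-x_i\|).
\end{equation}
Thus $\mu$ is a radius around each example within which its label is predicted. There are two steps in bounding it from below.
\begin{enumerate}[(a)]
\item Near the initial weights, $\mu$ reaches a constant $\mu_0$. This step uses known methods.
\item Afterwards $\mu$ need not be monotone. We show that its total decrease is bounded independently of $m$, $n$ and $t$. This step is the new one.
\end{enumerate}

\subsection{Near the initial weights}

Let $\mathcal N_\delta$ be the set of weights with $\|W_k-W_k(0)\|\le\delta s_k$ for all $k$. We say that the data are fitted at the first time $t_0$ at which $u\ge\log n+3F$.

\begin{lemma}\label{lem:early}
Assume \eqref{eq:op}, and let $\Gamma,\delta\in(0,1]$ satisfy $\log n+3F\le\Gamma\delta A/2$. Suppose that for every $W\in\mathcal N_\delta$ there is a unit vector $v$ with $y_i\ip{v}{h^{K-1}_i}\ge\Gamma A/s_K$ for all $i$. Then $u$ first reaches $\Gamma\delta A/2$ at a finite time $t_1\ge t_0$. On $[0,t_1]$ we have $W\in\mathcal N_\delta$ and $\|G\|\ge\Gamma A/s_K$. At time $t_1$,
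\[
\rho_k\le2\quad\text{for all }k,\qquad \mu\ge\mu_0:=\frac{\Gamma\delta}{2\cdot4^K}.
\]
\end{lemma}

\begin{lemma}\label{lem:init}
Let $\sigma$ be the ReLU and let $X_+,X_-\subset\B$ be disjoint compact sets. There are $\Gamma,\delta\in(0,1]$, depending only on $d,K,X_\pm$, such that the following hold with probability tending to one as $m\to\infty$.
\begin{enumerate}
\item The bounds \eqref{eq:op} hold, and $F\le\Gamma\delta A/12$.
\item There is a unit vector $v$ with $\pm\ip{v}{h^{K-1}(x)}\ge\Gamma A/s_K$ for all $x\in X_\pm$ and $W\in\mathcal N_\delta$.
\item If $W\in\mathcal N_\delta$ and $x,x'\in\B$ satisfy $\|x-x'\|\le\delta$, then $\|g-g'\|\le\Gamma A/(4s_K)$ for all $g\in\partial f(W;x)$ and $g'\in\partial f(W;x')$.
\end{enumerate}
The event can be chosen to depend only on the normalized matrices $W_k(0)/s_k$.
\end{lemma}

Both lemmas are proved in Appendix \ref{app:early}. By \eqref{eq:basic} they give $t_0\le ne^{3F}(s_K/\Gamma A)^2$.

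\subsection{Far from the initial weights}

Monotonicity of the margin comes from the estimate $u\le\ip{G_k}{W_k}\le\|G_k\|\|W_k\|$. Applied to the random part $W_k(0)$, this estimate is wasteful, because $G_k$ is close to a matrix of low rank. (The low rank of gradients is also central to the scaling rules of \cite{YSB}.)

Call a pair $a\ge1$, $\varepsilon\ge0$ \emph{admissible} for layer $k$ if at all times
\[
\ip{G_k}{W_k(0)}\le S_k\Bigl(a\|G_k\|+\varepsilon\frac{P}{R_k}\Bigr).
\]
Let $\Phi_k(\mu)$ be the infimum of $a+\varepsilon/\mu$ over admissible pairs. This quantity will take the place of $\sqrt m$.

\begin{lemma}\label{lem:ineq}
Assume \eqref{eq:op}.
\begin{enumerate}
\item The pair $(\sqrt{d+1},0)$ is admissible for the first layer, and $(1,0)$ for the last. If $N$ balls of radius $\varepsilon$ cover the training inputs, then $(\sqrt N,\varepsilon)$ is admissible for every layer.
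\item While $u>0$, every admissible pair satisfies
\begin{equation}\label{eq:lower}
R_k\|G_k\|\ge u\,\frac{1-\varepsilon/(\mu\rho_k)}{1+a/\rho_k},
\end{equation}
and at almost every time
\begin{equation}\label{eq:main}
\frac{d}{dt}\log\mu\ \ge\ -\sum_{k=1}^K\min\Bigl\{1,\frac{\Phi_k(\mu)}{\rho_k}\Bigr\}\,\frac{\dot\rho_k}{\rho_k}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The first and last matrices have rank at most $d+1$ and $1$, which gives the first two pairs. For the third, let $\Pi$ be the orthogonal projection onto the span of the vectors $h^{k-1}$ at the $N$ centers, computed with the current weights. Then $\|W_k(0)\Pi\|\le S_k\sqrt N$ and $\|(I-\Pi)h_i^{k-1}\|\le\varepsilon\prod_{j<k}R_j$. Since the $q_i$ sum to one,
\[
\ip{G_k}{W_k(0)}=\ip{G_k}{W_k(0)\Pi}+\sum_iq_iy_i(b_i^k)^TW_k(0)(I-\Pi)h_i^{k-1}
\le S_k\sqrt N\|G_k\|+S_k\varepsilon\frac P{R_k}.
\]
For part 2, write $W_k=(W_k-W_k(0))+W_k(0)$ in \eqref{eq:basic}. This gives
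\[
u\le\ell_k\|G_k\|+S_ka\|G_k\|+\frac{\varepsilon P}{\rho_k}
\le R_k\|G_k\|\Bigl(1+\frac a{\rho_k}\Bigr)+\frac{\varepsilon u}{\mu\rho_k},
\]
which is \eqref{eq:lower}. For $\alpha,\beta\ge0$ we have $(1-\alpha)/(1+\beta)\ge1-\alpha-\beta$. Hence $R_k\|G_k\|/u\ge\max\{0,1-\Phi_k(\mu)/\rho_k\}$. Finally, \eqref{eq:basic} and $\dot\ell_k=\dot R_k$ give
\[
\frac d{dt}\log\mu=\sum_k\Bigl(\frac{R_k\|G_k\|}u-1\Bigr)\frac{\dot\rho_k}{\rho_k}.\qedhere
\]
\end{proof}

Inequality \eqref{eq:main} charges each layer for the decrease of $\log\mu$. If $\Phi_k(\mu)\le\Phi$ on some time interval, the charge to layer $k$ over that interval is at most
\begin{equation}\label{eq:charge}
\int_1^\infty\min\{1,\Phi/\rho\}\frac{d\rho}\rho=1+\log\Phi .
\end{equation}
It is at most $1$ if $\rho_k\ge\Phi$ from the start, and at most $\log3$ if $\rho_k\le3$ throughout. A layer is therefore expensive only while it is in transition, that is, while $\rho_k$ grows from $3$ to $\Phi$.

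The difficulty is that $\Phi_k$ grows as $\mu$ decreases. The ball $\B$ is covered by at most $(3/\varepsilon)^d$ balls of radius $\varepsilon\le1$, so
\begin{equation}\label{eq:Phi}
\Phi_k(\mu)\le\Phi(\mu):=\inf_{0<\varepsilon\le1}\Bigl\{(3/\varepsilon)^{d/2}+\frac\varepsilon\mu\Bigr\},
\qquad\text{and}\qquad\lim_{\mu\to0}\mu\,\Phi(\mu)=0 .
\end{equation}
This limit is just enough to absorb the charge of one layer in transition. The next lemma uses \eqref{eq:lower} to show that layers of different scales make their transitions one after another. Its proof is in Appendix \ref{app:late}.

\begin{lemma}\label{lem:late}
For every $\mu_0\in(0,1]$ there are $\mu_*>0$ and $\lambda>1$, depending only on $d,K,\mu_0$, with the following property. Assume \eqref{eq:op}, and assume that the scales of any two inner layers differ by a factor of at least $\lambda$. If at some time $t_1$ we have $\mu\ge\mu_0$ and $\rho_k\le2$ for all $k$, then $\mu\ge\mu_*$ for all $t\ge t_1$.
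\end{lemma}

\subsection{Main result}

The four lemmas combine to give the following theorem.

\begin{theorem}\label{thm:main}
Let $K\ge3$, let $\sigma$ be the ReLU, and let $X_+,X_-\subset\B$ be disjoint compact sets. There are positive constants $\lambda,C,r,\mu_*$, depending only on $d,K,X_\pm$, such that the following holds on an event for the matrices $W_k(0)/s_k$ whose probability tends to one as $m\to\infty$.

Take any $n$ points of $X_+\cup X_-$, labeled by their class. Assume that $A\ge C\log n$ and that the scales of any two inner layers differ by a factor of at least $\lambda$. Then gradient flow drives the loss to zero, and:
\begin{enumerate}
\item For all $t\in[t_0,\infty]$, we have $y_if(W;x)>0$ whenever $x\in\B$ and $\|x-x_i\|\le r$.
\item We have $\mu\ge\mu_*$ from the finite time $t_1$ on, and every limit direction $\bar W$ satisfies
\[
\min_iy_if(\bar W;x_i)\ \ge\ \mu_*\prod_{k=1}^K\|\bar W_k\|>0 .
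\]
\item If the points are drawn independently from a distribution on $X_+\cup X_-$, then with probability at least $1-\zeta$ over the sample,
\[
\sup_{t_0\le t\le\infty}\err(W(t))\le\frac{C+\log(1/\zeta)}n .
\]
For a fixed distribution, this supremum is zero except with probability exponentially small in $n$.
\end{enumerate}
Parts 1 and 3 also hold for gradient descent with any sufficiently small constant step. The threshold for the step may depend on the initial weights and the sample.
\end{theorem}

The proof is completed in Appendices \ref{app:late} and \ref{app:gd}. Under the standard initialization, $A\ge C\log n$ holds as soon as $m\ge C'\log^2n$, and there is no upper limit on $m$. The condition on the inner layers then holds in each of these cases:
\begin{itemize}
\item For $K=3$ it is empty, so the theorem applies to ordinary training.
\item For any depth and equal widths, it holds with learning rates $\eta_k=\lambda^{-2(K-k)}$. This is layer-wise learning rate decay \cite{HR} with a large ratio. A ratio that grows arbitrarily slowly with $m$ eventually works for every pair $X_\pm$.
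\item For any depth and a single learning rate, it holds when the widths increase in fixed proportions, $m_k/m_{k-1}=\lceil\lambda^2\rceil^{k-2}$ for $2\le k<K$. Indeed $s_k^2=2m_k/m_{k-1}$.
\end{itemize}
In every case all layers are trained at all times, and all of their norms diverge.

\subsection{Inner layers of equal scale}

When several inner layers are in transition together, \eqref{eq:Phi} is not enough. There is a better bound on $\Phi_k$ for leaky ReLUs of slope close to one, the kind of activation proposed for very deep networks in \cite{ZBM,LNR}. The margin on nonlinear data is then of order $\kappa$, while the gradient is within order $\kappa^2$ of a matrix of rank $d+2$. This removes the condition on the inner scales and gives polynomial bounds.

We use the usual random feature margin assumption (see, e.g., \cite{Telgarsky} for a variant). Namely, for some $\gamma\in(0,1]$, some vector $\beta$ with $\|\beta\|\le1$ and some measurable $\psi$ with $|\psi|\le1$,
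\begin{equation}\label{eq:rf}
y\Bigl(\ip\beta{\bar x}+\E_{g\sim N(0,I_{d+1})}\bigl[\psi(g)\,|\ip g{\bar x}|\bigr]\Bigr)\ge\gamma\qquad\text{almost surely.}
\end{equation}

\begin{theorem}\label{thm:leaky}
For each $K\ge3$ there are $c,C>0$, depending only on $K$, with the following property. Let the sample be drawn independently from a distribution satisfying \eqref{eq:rf}. Put $\nu=\gamma^2d^{-(K-1)/2}$, let $\zeta\in(0,1)$, and assume
\[
\kappa\le c\nu,\qquad A\ge\frac{C\log n}{\kappa\gamma^2},\qquad m\ge C\,\frac{d\log(1/\kappa)+\log(2/\zeta)}{\kappa^2\gamma^4}.
\]
The scales may all be equal. Then with probability at least $1-\zeta$, the loss tends to zero and there is a finite $t_1$ such that $\mu\ge c\kappa\nu$ for all $t\ge t_1$ and
\[
\sup_{t_1\le t\le\infty}\err(W(t))\le\frac{C\,d^{K/2}}{\gamma^2\sqrt n}+C\sqrt{\frac{d\log(1/\kappa)+\log(2/\zeta)}n}.
\]
\end{theorem}

For the exact ReLU with equal scales we have partial results.

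\begin{proposition}\label{prop:equal}
In Theorem \ref{thm:main}, drop the condition on the inner scales. Then the following hold for gradient flow, with constants independent of $m$, $n$ and the scales.
\begin{enumerate}
\item If $X_+\cup X_-$ can be covered by $O(\varepsilon^{-D})$ balls of radius $\varepsilon$, where $(K-3)D<2$, then all three conclusions remain true.
\item For all $X_\pm$, we have $\mu\ge cn^{-(K-2)/2}$ for $t\ge t_1$.
\item For all $X_\pm$ and each finite $T$, with probability at least $1-\zeta$ over the sample,
\[
\sup_{t_0\le t\le T}\err(W(t))\le\frac{C\log^{d(K-1)}(2+T/s_K^2)+\log(1/\zeta)}n .
\]
\end{enumerate}
\end{proposition}

Thus, under the standard initialization, overfitting cannot occur before time $\exp(n^{c})$, whatever the width. The proofs are in Appendices \ref{app:leaky} and \ref{app:growth}.

\section{Back to the overfitting puzzle}

Rescale the limit $\bar W$ of Theorem \ref{thm:main} to have margin one. The product of its Frobenius norms is then at most $1/\mu_*$. For any network of margin one, even the product of the operator norms is at least $1/\sqrt2$. So the limit is within the factor $\sqrt2/\mu_*$ of the \emph{global} minimum of the product of norms, over all widths. It also follows that each of its matrices has stable rank $\|\bar W_k\|^2/\|\bar W_k\|_\op^2\le2/\mu_*^2$, although the inner matrices started with stable rank at least of order $m$.

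The minimum norm explanation of \cite{Poggio} is therefore correct in this setting, with two amendments. The norm is minimal up to a constant factor, which is all that generalization requires. And the conclusion does depend on the initial conditions: it holds for Gaussian weights, and it fails on the open sets of Proposition \ref{prop:bad}.

\section{Discussion}

The results have the following limits.
\begin{itemize}
\item We have not settled the case of the exact ReLU with $K\ge4$, equal inner scales, general data and $t=\infty$. To use \eqref{eq:charge} there, one would need $\mu\prod_k\Phi_k(\mu)\to0$, and covering numbers give this only in low dimension.
\item The constants of Theorem \ref{thm:main} are poor. The proof gives a bound on $\log(1/\mu_*)$ that grows exponentially with the depth, and $\lambda$ and $C$ are polynomial in $\mu_*^{-d}$. Polynomial dependence on $d$ is proved only in Theorem \ref{thm:leaky}.
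\item The labels are noiseless. Also, we show that long training does not destroy generalization, but not that it improves on the kernel regime.
\end{itemize}

\newpage
\appendix
\begin{center}{\bf APPENDICES}\end{center}

\section{Analysis: the early phase}\label{app:early}

\subsection{Proof of Lemma \ref{lem:early}}

We have $-F-\log n\le u(0)\le F<\Gamma\delta A/2$. As long as $\ell\le\delta s_K$, the weights lie in $\mathcal N_\delta$, because $s_K$ is the smallest scale. During this time
\[
\|G\|\ge\|G_K\|\ge\sum_iq_iy_i\ip v{h_i^{K-1}}\ge\Gamma A/s_K .
\]
By \eqref{eq:basic}, $e^u$ grows at least linearly and $u\ge u(0)+\Gamma A\ell/s_K$. If $\ell$ reaches $\delta s_K$, then $u\ge\Gamma\delta A-F-\log n\ge\Gamma\delta A/2$ at that moment. Hence $t_1$ is finite and $\ell(t_1)\le\delta s_K$. At $t_1$ we have $R_k\le4s_k$, so $\rho_k\le2$ and $P\le4^KA$. The inequality $t_0\le t_1$ follows from $\log n+3F\le\Gamma\delta A/2$. \qed

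\subsection{Proof of Lemma \ref{lem:init}}

The ingredients are known: the limiting kernel is from \cite{CS,DFS}, and the perturbation argument follows \cite{ALS}. By homogeneity we may take all $s_k=1$. Constants $C,c$ depend only on $d,K,X_\pm$. The number $\delta$ is fixed, and small enough for the requirements below. All events hold with probability tending to one as $m\to\infty$.

\emph{Part 1.} The bound \eqref{eq:op} is the standard estimate for Gaussian matrices \cite{Vershynin}. Under it, all $z^k$, $h^k$ and $f$ are bounded by $C$ and are $C$-Lipschitz in $(W,x)\in\mathcal N_1\times\B$. Given the other layers, $f(W(0);x)$ is a centered Gaussian of variance at most $C/m$. Applying this on finite nets of $\B$ shows that $F\to0$ in probability.

\emph{Part 2.} The law of large numbers, applied layer by layer at $W(0)$, gives
\[
\ip{h^{K-1}(x)}{h^{K-1}(x')}\to\mathcal K(x,x')=2^{1-K}\|\bar x\|\|\bar x'\|\,
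\phi^{\circ(K-1)}\Bigl(\frac{\ip{\bar x}{\bar x'}}{\|\bar x\|\|\bar x'\|}\Bigr)
\]
in probability. Here $\phi(\tau)=(\sqrt{1-\tau^2}+(\pi-\arccos\tau)\tau)/\pi$. The Taylor coefficients of $\phi$ are nonnegative and summable, and those of degree one and of every even degree are positive. Since $K-1\ge2$, all Taylor coefficients $c_j$ of the iterate $\phi^{\circ(K-1)}$ are positive.

The functions $\mathcal K(x,\cdot)$ span a dense subspace of $C(\B)$. Indeed, if a signed measure $\pi_0$ annihilates them, then
\[
0=\iint\mathcal K\,d\pi_0\,d\pi_0=2^{1-K}\sum_jc_j\Bigl\|\int\|\bar x\|\Bigl(\frac{\bar x}{\|\bar x\|}\Bigr)^{\otimes j}d\pi_0\Bigr\|^2 .
\]
All these moments vanish and $x\mapsto\bar x/\|\bar x\|$ is injective, so $\pi_0=0$ by the Stone--Weierstrass theorem.

Choose a finite sum $\varphi=\sum_j\alpha_j\mathcal K(\xi_j,\cdot)$ with $\pm\varphi\ge2$ on $X_\pm$. Put $v_0=\sum_j\alpha_jh^{K-1}(\xi_j)$, computed at $W(0)$. Then $\|v_0\|\le C_0$ for a constant $C_0\ge1$. The functions $\ip{v_0}{h^{K-1}(\cdot)}$ are uniformly Lipschitz and converge to $\varphi$ in probability at each point, hence uniformly. So $\pm\ip{v_0}{h^{K-1}}\ge\frac32$ on $X_\pm$ at $W(0)$. For small $\delta$ this quantity is at least $1$ throughout $\mathcal N_\delta$. Take $v=v_0/\|v_0\|$ and $\Gamma=1/C_0$.

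\emph{Part 3.} Fix a finite $\delta$-net of $\B$ and a point $\xi$ in it. A subscript $0$ denotes values at $(W(0),\xi)$, with $\sigma'(0)=0$. For $k<K$ let $p^k=W_{k+1}(0)^Tb_0^{k+1}$.

The vector $p^k$ is the image of $W_K(0)^T$ under a matrix of operator norm at most $C$ that depends only on the other layers. Conditionally on those layers, its coordinates are centered Gaussians of variance at most $C/m_k$, so $\E\|p^k\|_4\le Cm_k^{-1/4}$. Moreover, $\|p^k\|_4$ is a $Cm_k^{-1/2}$-Lipschitz function of a standard Gaussian vector. Gaussian concentration gives
\[
\|p^k\|_4\le Cm_k^{-1/4}.
\]
Given the earlier layers, the coordinates of $z_0^k$ are independent $N(0,\|h_0^{k-1}\|^2/m_k)$, and $\|h_0^{k-1}\|\ge c$ by the law of large numbers. Hence at most $C\delta^{2/3}m_k$ of them are at most $\delta^{2/3}m_k^{-1/2}$ in absolute value. Both statements hold simultaneously at the finitely many net points, with $C$ independent of $\delta$.

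Now let $W\in\mathcal N_\delta$ and $\|x-\xi\|\le2\delta$. Then $\|z^k-z_0^k\|\le C\delta$, so at most $C\delta^{2/3}m_k$ coordinates change by $\delta^{2/3}m_k^{-1/2}$ or more. Therefore $D^k$ and $D_0^k$ differ in at most $C\delta^{2/3}m_k$ places, for every choice of $\sigma'(0)$. H\"older's inequality gives $\|(D^k-D_0^k)p^k\|\le C\delta^{1/6}$. Since
\[
b^k-b_0^k=D^k\bigl(W_{k+1}^Tb^{k+1}-W_{k+1}(0)^Tb_0^{k+1}\bigr)+(D^k-D_0^k)p^k,
\]
downward induction gives $\|b^k-b_0^k\|\le C\delta^{1/6}$. This bound is preserved under convex combinations.

Two points at distance at most $\delta$ lie within $2\delta$ of a common net point. Restoring the scales, the $k$th blocks of $g$ and $g'$ thus differ by at most $C\delta^{1/6}A/s_k\le C\delta^{1/6}A/s_K$. Part 3 follows once $\sqrt K\,C\delta^{1/6}\le\Gamma/4$. \qed

\section{Analysis: the late phase}\label{app:late}

\subsection{Proof of Lemma \ref{lem:late}}

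\emph{Constants.} The function $\Phi$ of \eqref{eq:Phi} is nonincreasing and at least $1$. Since $\mu\Phi(\mu)\to0$, we can choose successively $\mu_0>\mu_1>\dots>\mu_{K-2}>0$ such that
\begin{equation}\label{eq:levels}
3^K\sqrt{d+1}\;\Phi(\mu_j)\,\mu_j<\mu_{j-1}.
\end{equation}
Put
\[
\mu_*=\mu_{K-2},\qquad a_*=(6/\mu_*)^{d/2},\qquad c_*=\frac{\mu_*}{6a_*},\qquad\lambda=\frac{\Phi(\mu_*)}{\sqrt{c_*}} .
\]

\emph{Smaller layers finish first.} Suppose that $\mu\ge\mu_*$ on $[t_1,t]$. The pair $(a_*,\mu_*/2)$ is admissible for every layer. By \eqref{eq:lower} and \eqref{eq:lip}, for any two layers $k,l$,
\[
R_k\|G_k\|\ge\frac u{2(1+a_*)}\ge\frac{\mu_*P}{4a_*}\ge c_*R_l\|G_l\| .
\]
Since $\dot R_k=L\|G_k\|$, this says that $\frac d{dt}R_k^2\ge c_*\frac d{dt}R_l^2$. If $\rho_l(t)\ge3$, then $R_l^2$ has increased by at least $5S_l^2$ since $t_1$, so $R_k(t)\ge\sqrt{c_*}\,S_l$. We conclude that
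\begin{equation}\label{eq:order}
\rho_l(t)\ge3\ \text{ and }\ s_l\ge\lambda s_k\quad\Longrightarrow\quad\rho_k(t)\ge\Phi(\mu_*).
\end{equation}

\emph{Induction over the layers.} List the inner layers as $k_1,\dots,k_{K-2}$ in order of increasing scale. Let $T_0=t_1$ and $T_{K-2}=\infty$. For $0<j<K-2$, let $T_j\le\infty$ be the first time at which $\rho_{k_i}=3$ for some $i>j$. Then $T_0\le T_1\le\dots\le T_{K-2}$. We show by induction that $\mu\ge\mu_j$ at all times between $t_1$ and $T_j$. For $j=0$ this is the hypothesis.

Assume the claim for $j-1$, with $T_{j-1}$ finite. Suppose that $\mu$ first falls to $\mu_j$ at a time $t\in(T_{j-1},T_j]$. On $[T_{j-1},t]$ we have $\Phi_k(\mu)\le\Phi(\mu_j)$ for all $k$, and the charges in \eqref{eq:main} are as follows.
\begin{itemize}
\item Layer $k_j$ is charged at most $1+\log\Phi(\mu_j)$.
\item Each layer $k_i$ with $i>j$ has $\rho_{k_i}\le3$, and is charged at most $\log3$.
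\item Each layer $k_i$ with $i<j$ is charged at most $1$. Indeed, at time $T_{j-1}$ one of the layers $k_j,\dots,k_{K-2}$ has $\rho=3$, so \eqref{eq:order} gives $\rho_{k_i}\ge\Phi(\mu_*)\ge\Phi(\mu_j)$.
\item The first and last layers are charged at most $1+\log\sqrt{d+1}$ and $1$.
\end{itemize}
Adding the charges and using \eqref{eq:levels}, we get
\[
\mu(t)\ge\frac{\mu_{j-1}}{3^K\sqrt{d+1}\,\Phi(\mu_j)}>\mu_j,
\]
a contradiction. The case $j=K-2$ is the lemma. \qed

\subsection{Proof of Theorem \ref{thm:main} for the flow}

Work on the event of Lemma \ref{lem:init} and take $C\ge4/(\Gamma\delta)$. Then $\log n+3F\le\Gamma\delta A/2$, so Lemmas \ref{lem:early} and \ref{lem:late} apply. They give $\mu\ge\mu_*$ for $t\ge t_1$. Put $r=\min\{\delta,\mu_*/5\}$.

\emph{Part 2.} For $t\ge t_1$ we have $\|G\|\ge u/R_K\ge\mu_*\prod_{k<K}S_k$. Together with Lemma \ref{lem:early}, this shows that $e^u$ grows at least linearly for all time. Thus $L\to0$ and $\|W\|\to\infty$. By \eqref{eq:basic}, the derivative of $\|W_k\|^2$ is the same for all $k$, so $\|W_k\|/\|W\|\to K^{-1/2}$. Since $R_k\ge\|W_k\|-\|W_k(0)\|$,
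\begin{equation}\label{eq:limit}
\liminf_{t\to\infty}\ \min_iy_if\bigl(W/\|W\|;x_i\bigr)\ \ge\ \mu_*K^{-K/2}=\mu_*\prod_k\|\bar W_k\| .
\end{equation}
These estimates are uniform over all solutions with the same initial weights.

\emph{Part 1.} Let $\|x-x_i\|\le r$. For $t_1\le t<\infty$ the claim follows from \eqref{eq:lip}. For $t=\infty$ it follows from part 2, since $f(\bar W;\cdot)$ has Lipschitz constant at most $\prod_k\|\bar W_k\|$. For $t\le t_1$, Lemma \ref{lem:init}(3) and Lemma \ref{lem:early} give
\[
\Bigl|\frac d{dt}\bigl(f(W;x)-f(W;x_i)\bigr)\Bigr|\le\frac{\Gamma A}{4s_K}\,\dot\ell\le\frac{\dot u}4 .
\]
Therefore, for $t_0\le t\le t_1$,
\[
y_if(W;x)\ge u-\frac{u-u(0)}4-2F\ge\frac{3u-\log n-9F}4\ge\frac{\log n}2>0 .
\]

\emph{Part 3.} Partition $X_+$ and $X_-$ separately into Borel cells of diameter at most $r$, with $M\le C_dr^{-d}$ cells in all. By part 1, errors at any time $t\ge t_0$ can occur only in cells that contain no example. A fixed union of cells of mass greater than $\varepsilon$ contains no example with probability at most $e^{-\varepsilon n}$. There are $2^M$ unions, so we may take $\varepsilon=(M+\log(1/\zeta))/n$. If $p$ is the smallest positive mass of a cell, then every cell of positive mass contains an example with probability at least $1-Me^{-pn}$. \qed

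\section{Analysis: leaky activations}\label{app:leaky}

We prove Theorem \ref{thm:leaky}. All constants depend only on $K$, and the constant in the hypothesis $\kappa\le c\nu$ is chosen last. We may assume that $\psi$ is even, since its odd part does not contribute to \eqref{eq:rf}.

Write $\sigma(z)=z+2\kappa z_-$, where $z_-=\max(-z,0)$, and put $M_k=W_k\cdots W_1$. By induction,
\begin{equation}\label{eq:expand}
h^k=M_k\bar x+\kappa E_k,\qquad E_k=2\sum_{j\le k}W_k\cdots W_{j+1}\,z^j_- .
\end{equation}
In Steps 1 and 2 we take all $s_k=1$, by homogeneity. Under \eqref{eq:op}, $E_k$ is then bounded by $C$ and is $C$-Lipschitz on $\mathcal N_1\times\B$, uniformly in $\kappa$.

\emph{Step 1: the initial weights.} Let $c_0>0$ be any fixed constant. If the constant in the bound on $m$ is large enough, then with probability at least $1-\zeta/2$ the following hold at $W(0)$.
\begin{enumerate}[(i)]
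\item The bounds \eqref{eq:op} hold, and the singular values of $M_1,\dots,M_{K-1}$ lie in $[1-\kappa,1+\kappa]$.
\item $F\le c_0\kappa\gamma^2$.
\item There is $v$ with $\|v\|\le1$ such that for all $x\in\B$,
\[
\bigl|\ip v{h^{K-1}(x)}-\kappa\,\E[\psi(g)|\ip g{\bar x}|]\bigr|\le\kappa\gamma/8 .
\]
\end{enumerate}
For (i), restrict $W_k$ to the range of $M_{k-1}$, with $M_0=I$. Its singular values there lie within $(\sqrt{d+1}+\tau)/\sqrt m$ of $1$, with probability at least $1-2e^{-\tau^2/2}$ \cite{Vershynin}. For (ii), apply the Gaussian tail bound on a net of $\B$ whose spacing is a small multiple of $\kappa\gamma^2$. The logarithm of its size is at most $Cd\log(1/\kappa)$.

For (iii), condition on the first $K-2$ layers, and let $U$ be the isometry in the polar decomposition of $M_{K-2}$. By (i) and \eqref{eq:expand}, $\|h^{K-2}(x)-U\bar x\|\le C\kappa$. Write the rows of $W_{K-1}$ as $g_l/\sqrt{m_{K-1}}$, and set $v_l=\psi(U^Tg_l)/\sqrt{m_{K-1}}$. Then $\ip v{h^{K-1}(x)}$ is the average of the independent subgaussian variables $\psi(U^Tg_l)\,\sigma(\ip{g_l}{h^{K-2}(x)})$. Because $\psi$ is even, their mean is
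\[
\kappa\,\E\bigl[\psi(U^Tg_l)\,|\ip{g_l}{h^{K-2}(x)}|\bigr]=\kappa\,\E[\psi(g)|\ip g{\bar x}|]+O(\kappa^2).
\]
Since $\kappa\le c\gamma$, Hoeffding's inequality for subgaussian variables on the same net gives (iii).

\emph{Step 2: the early phase.} Let $W\in\mathcal N_\delta$ with $\delta=c_1\gamma$ and $c_1$ small. Write $M=M_{K-1}$, and let $M^0$ be its initial value. The singular values of $M$ are at least $\frac12$. A change of size $\delta$ in the linear part could swamp a margin of size $\kappa\gamma$, so we correct $v$ to cancel it:
\[
v'=v+M(M^TM)^{-1}\bigl(\kappa\beta+(M^0-M)^Tv\bigr).
\]
Then $M^Tv'=(M^0)^Tv+\kappa\beta$ and $\|v'-v\|\le C(\kappa+\delta)$. By \eqref{eq:expand},
\[
\ip{v'}{h^{K-1}(W;x)}=\ip v{h^{K-1}(W(0);x)}+\kappa\ip\beta{\bar x}+O\bigl(\kappa(\kappa+\delta)\bigr).
\]
By (iii) and \eqref{eq:rf}, we get $y_i\ip{v'}{h_i^{K-1}}\ge\frac34\kappa\gamma$ and $\|v'\|\le\frac32$.

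We now restore the scales. Lemma \ref{lem:early} applies with $\Gamma=\kappa\gamma/2$. Its condition on $\log n+3F$ follows from the bound on $A$ and from (ii), with $c_0$ small compared with $c_1$. Thus $\mu(t_1)\ge c_2\kappa\gamma^2$.

\emph{Step 3: the late phase.} Fix an inner layer $k$. Let $\Pi_1$ be the projection onto the span of $(W_K\cdots W_{k+1})^T$, and $\Pi_2$ the projection onto the range of $M_{k-1}$. From $\|D^j-I\|_\op\le2\kappa$ and \eqref{eq:expand},
\[
\|(I-\Pi_1)b_i^k\|\le2K\kappa\prod_{j>k}R_j,\qquad
\|(I-\Pi_2)h_i^{k-1}\|\le2\sqrt2K\kappa\prod_{j<k}R_j .
\]
Decompose
\[
W_k(0)=\bigl[\Pi_1W_k(0)+(I-\Pi_1)W_k(0)\Pi_2\bigr]+(I-\Pi_1)W_k(0)(I-\Pi_2).
\]
The bracket has Frobenius norm at most $S_k\sqrt{d+2}$. The inner product of $G_k$ with the last term is at most $6K^2\kappa^2S_kP/R_k$. Hence $(\sqrt{d+2},\,6K^2\kappa^2)$ is admissible.

As long as $\mu\ge\kappa^2$, we therefore have $\Phi_k(\mu)\le C\sqrt d$ for $k<K$, and $\Phi_K=1$. By \eqref{eq:main} and \eqref{eq:charge},
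\[
\mu\ge\mu(t_1)\,e^{-K}(C\sqrt d)^{-(K-1)}\ge\mu_*:=c_3\kappa\nu .
\]
For $c<c_3$ we have $\mu_*>\kappa^2$. So $\mu$ never reaches $\kappa^2$, and the bound holds for all $t\ge t_1$. As in Appendix \ref{app:late}, $L\to0$ and \eqref{eq:limit} holds.

\emph{Step 4: the test error.} Replacing $z^k$ by $M_k\bar x$ in \eqref{eq:expand} gives
\[
\frac{f(W;x)}u=\frac{M_K\bar x}u+\frac{2\kappa}u\sum_{k<K}W_K\cdots W_{k+1}(M_k\bar x)_-+O\Bigl(\frac{\kappa^2}{\mu_*}\Bigr).
\]
The remainder is at most $\frac18$ when $c$ is small. Since $\|M_k\|\le\sqrt{d+1}\,\|M_k\|_\op$, the Cauchy--Schwarz inequality shows that the middle term belongs to
\[
\mathcal H=\Bigl\{x\mapsto\sum_l\alpha_l\ip{\theta_l}{\bar x}_-\ :\ \sum_l|\alpha_l|\|\theta_l\|\le B\Bigr\},
\qquad B=\frac{2K\kappa\sqrt{d+1}}{\mu_*}\le\frac{Cd^{K/2}}{\gamma^2}.
\]
The coefficient vector of the linear term has norm at most $1/\mu_*\le\kappa^{-2}$. Round it to a point $w$ of a fixed $\frac1{16}$-net of the ball of radius $\kappa^{-2}$. The logarithm of the size of this net is at most $Cd\log(1/\kappa)$.

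Thus $f/u$ is within $\frac14$, uniformly on $\B$, of a function $\tilde f\in\ip w{\bar x}+\mathcal H$. We have $y_i\tilde f(x_i)\ge\frac34$ for all $i$, and $\err(W)\le\Pr[y\tilde f(x)\le\frac14]$. For each $w$, the class $\ip w{\bar x}+\mathcal H$ has Rademacher complexity at most $CB/\sqrt n$, by the contraction inequality. The margin bound \cite{BM} then gives, with probability at least $1-\zeta'$,
\[
\Pr[y\tilde f(x)\le\tfrac14]\le\frac{CB}{\sqrt n}+C\sqrt{\frac{\log(2/\zeta')}n}
\]
for all $\tilde f$ in the class that have margin $\frac34$ on the sample. A union bound over $w$ proves the theorem for finite $t$. For $t=\infty$, apply the same decomposition to $\bar W$, with $\|\bar W_k\|$ in place of $R_k$ and its margin in place of $u$. \qed

\section{Growth of the weights for arbitrary scales}\label{app:growth}

We prove Proposition \ref{prop:equal}. In the proof of Theorem \ref{thm:main}, the condition on the inner scales was used only to bound $\mu$ from below after $t_1$.

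\emph{Part 1.} The choice $\varepsilon=\mu^{2/(D+2)}$ gives $\Phi_k(\mu)\le C\mu^{-D/(D+2)}$ for $\mu\le1$. Let $\mu_*<\mu_0$. As long as $\mu\ge\mu_*$, \eqref{eq:charge} gives
\[
\mu\ge c\,\mu_0\,\mu_*^{(K-2)D/(D+2)} .
\]
The exponent is less than one exactly when $(K-3)D<2$. For small $\mu_*$ the right side therefore exceeds $\mu_*$, so this level is never reached.

\emph{Part 2.} The pair $(\sqrt n,0)$ is admissible for the inner layers. Apply \eqref{eq:charge}.

\emph{Part 3.} Let $t\ge t_1$. Since $\|G\|\ge u/R_K$, we have $\dot u\ge u\dot\ell/(S_K+\ell)$. So $(S_K+\ell)/u$ is nonincreasing, and its value at $t_1$ gives
\[
\rho_k\le\frac{S_K+\ell}{S_K}\le\frac{Cu}A .
\]
As $A\ge1$, it follows that $P\le Cu^K$ and $\mu\ge cu^{1-K}$. The product $P$ is nondecreasing, so \eqref{eq:basic} and \eqref{eq:lip} give
\[
e^{u(t)}\le e^{u(0)}+\frac{2K\,t\,P(t)^2}{S_K^2}\le e^{u(t)/3}+\frac{C\,t\,u(t)^{2K}}{s_K^2}.
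\]
Hence $u(t)\le C\log(2+t/s_K^2)$. Part 1 of Theorem \ref{thm:main} therefore holds on $[t_0,T]$ with $r=c\log^{1-K}(2+T/s_K^2)$. The argument with $M\le C_dr^{-d}$ cells finishes the proof. \qed

\section{Dependence on initial conditions}\label{app:bad}

We prove Proposition \ref{prop:bad}. Give equal weight to the uniform distributions on $X_+=\{\|x\|\le\frac13\}$ and $X_-=\{\frac23\le\|x\|\le1\}$ in $\R^3$. The projections of these two distributions onto a plane have overlapping densities. By rotation invariance, the overlap is the same for every plane. So there is $c>0$ such that every classifier that is constant along some direction has error at least $c$.

Let two units of the first layer have preactivations $1$ and $x^{(1)}+2$, where $x^{(1)}$ is the first coordinate. Give all other units of this layer preactivation $-1$. Almost surely the numbers $x_i^{(1)}$ are distinct, so we can order the examples and choose thresholds $\tau_1<x_1^{(1)}<\tau_2<\dots<\tau_n<x_n^{(1)}$. Let the second layer compute the $n$ features $\sigma(x^{(1)}-\tau_j)$, and let any later hidden layers copy them. On the sample these features form an invertible triangular matrix. Hence the last layer can be chosen so that $L<1$.

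Two properties of these weights persist on a neighborhood: $L<1$, and all but two units of the first layer have strictly negative preactivation on $\B$. By \cite{LL,JT}, the first implies that $L\to0$ and that the direction converges to a stationary point. By the second, the inactive units have zero gradient and never move. At all times and in the limit, $f$ thus depends on $x$ only through two linear forms, and so it is constant along some direction. \qed

\section{Learning rate and discretization}\label{app:gd}

We prove the last statement of Theorem \ref{thm:main}. Gradient descent replaces $W$ by $W+\eta LG$, and $t_0$ now denotes the first iterate with $u\ge\log n+3F$. Fix the sample and initial weights in the good event. We view the normalized iterates as a discretized flow of the hard margin, as in \cite{SS}.

On the unit sphere let $H(\omega)=\min_iy_if(\omega;x_i)$. Let $\mathcal D(\omega)$ be the projection onto the tangent space of
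\[
\mathrm{conv}\{y_ig:\ y_if(\omega;x_i)=H(\omega),\ g\in\partial f(\omega;x_i)\}.
\]
This map has convex compact values and a closed semialgebraic graph. Two absolutely continuous functions have equal derivatives almost everywhere on the set where they agree. So along any absolutely continuous curve on the sphere, $\dot H=\ip g{\dot\omega}$ for all $g\in\mathcal D(\omega)$, at almost every time. The set $\{\omega:0\in\mathcal D(\omega)\}$ is semialgebraic. It has finitely many components, each connected by absolutely continuous arcs, so $H$ takes finitely many values on it. Put $\mu'=\frac12\mu_*K^{-K/2}$, and choose $b\in(\mu'/2,\mu')$ different from these values.

\emph{A barrier.} We claim that there is $R$ such that gradient descent with $\eta\le1$, started with $\|W\|\ge R$ and $H(W/\|W\|)\ge\mu'$, keeps $H\ge\mu'/2$ forever.

While $H\ge\mu'/2$ we have $\ip GW>0$, so the norm increases. With $\omega=W/\|W\|$ and $\hat G=G/\|W\|^{K-1}$, one step changes $\omega$ by
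\[
\alpha\bigl(\hat G-\ip{\hat G}\omega\omega\bigr)+O(\alpha^2),\qquad
\alpha=\eta L\|W\|^{K-2}\le n\|W\|^{K-2}e^{-\mu'\|W\|^K/2}.
\]
Also $q_i\le\exp\bigl(-\|W\|^K(y_if(\omega;x_i)-H(\omega))\bigr)$. As $R\to\infty$, the steps $\alpha$ therefore tend to zero, and the velocities approach the graph of $\mathcal D$, both uniformly.

Suppose the claim fails for a sequence $R\to\infty$. In each run, start from the last iterate with $H\ge b$ before the first with $H<\mu'/2$, and interpolate in the time $\sum\alpha$. These curves are uniformly Lipschitz, and their durations are bounded below. By the convergence theorem for differential inclusions \cite{AC}, a subsequence converges on an interval of positive length to a solution of $\dot\omega\in\mathcal D(\omega)$. This solution starts at $H=b$ and has $H\le b$ throughout. But $\dot H=\|\dot\omega\|^2$, so $\dot\omega=0$. Then $0\in\mathcal D(\omega)$ at a point where $H=b$, contrary to the choice of $b$. This proves the claim.

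Behind the barrier, $f(\omega;\cdot)$ has Lipschitz constant at most $K^{-K/2}$ and margin at least $\frac14\mu_*K^{-K/2}$. Since $r\le\mu_*/5$, part 1 holds for all these iterates and for their limit directions.

\emph{Reaching the barrier.} By the uniformity of \eqref{eq:limit}, there is $T$ such that every solution of \eqref{eq:flow} has $\|W(T)\|>R$ and $H>\mu'$ at time $T$. As $\eta\to0$, the interpolated iterates converge along subsequences, uniformly on $[0,T]$, to solutions of \eqref{eq:flow} \cite{AC}. So for small $\eta$ the barrier applies from step $\lfloor T/\eta\rfloor$ on.

Finally, suppose that part 1 failed at an earlier step for a sequence $\eta\to0$. Passing to the limit would give a solution of the flow, a time in $[t_0,T]$ and a point $x$ with $\|x-x_i\|\le r$ and $y_if(W;x)\le0$. This contradicts part 1 for the flow. Part 3 follows from part 1 as before. \qed

\end{document}
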